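# Counterfactual Forecasting without Low Rank: Minimax Rates That Improve with the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study counterfactual forecasting in a panel whose outcomes are unknown nonlinear functions of $r$ latent Gaussian autoregressive factors. Forecasts are usually built on top of an imputation method, which suggests that forecasting is the harder task. We show that it can be the easier one. Suppose that $N$ reference series are unknown monotone transforms of linear indices, and that a target unit with a Lipschitz response is observed $n$ times under the arm of interest. Up to logarithms, the minimax error for its conditional mean $h$ steps ahead is $N^{-1/2}+n^{-1/(2+d_h)}$, where $d_h$ counts the factor directions that no innovation reaches within $h$ steps. Imputation has $d_0=r$, whereas nonsingular innovations give the parametric rate at every $h\ge1$, even for a bounded response with no smoothness. A polynomial-time estimator attains these rates. The gain can vanish entirely if the reference series lack index structure.

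## 1 Introduction

Counterfactual methods for panel data mostly reconstruct outcomes inside the observed period. Deb, Dwivedi and Basu (2025) look past its end. Their method, FOCUS, fits a linear factor model to the incomplete panel and propagates the factors with an estimated autoregression. With $N$ units and $T$ periods its error is of order $N^{-1/2}+T^{-1/2}$, the same as for imputing a missing entry.

To see whether this agreement goes beyond linear models, we consider potential outcomes
$$Y_{i,t}(w)=f_{i,w}(F_t)+\varepsilon_{i,t}(w),\qquad F_t=AF_{t-1}+\eta_t, \tag{1}$$
with unknown functions $f_{i,w}$ and latent $F_t\in\mathbb R^r$. The mean panel may now have full rank, and imputing $f_{i,w}(F_T)$ is a nonparametric problem in $r$ dimensions. We ask: *must a forecast pay this price too, or can a unit's future counterfactual mean be estimated faster than its present one?*

The question matters in applications such as HeartSteps, where Deb et al. fit a linear model to $\log(1+\text{steps})$. Linearity depends on the chosen scale, and users need not share a scale on which it holds.

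### 1.1 Related works

The guarantees of Deb et al. (2025) build on Xiong and Pelger (2023) and assume low rank and nonsingular innovations. Shen (2026) forecasts for never-treated units, also under low rank. For nonlinear factor models, nearest neighbors (Dwivedi et al., 2022) and local PCA (Feng, 2023) estimate entries within the panel at nonparametric rates. Factor processes with fewer shocks than factors are surveyed by Lippi et al. (2022).

For *observed* states, it is known that integration can improve a rate. Partial means converge at a rate set by the coordinates held fixed (Newey, 1994), and conditional expectations in autoregressions can be estimated at the parametric rate (Müller et al., 2006). Our exponent has the same origin. The difficulty here is that the state is latent, and its coordinates must be recovered faster than the functions through which it is seen.

Unknown monotone links in matrix completion are studied by Ganti et al. (2015) and Gunasekar et al. (2016), and under a Gaussian copula by Zhao and Udell (2020). Our factor step borrows normal scores (Ramsay, 1991), a rank objective (Cavanagh and Sherman, 1998) and the permutohedron relaxation (Lim and Wright, 2014). Our forecast step combines the method of analogues (Lorenz, 1969) with Gaussian importance weights.

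### 1.2 Our contributions

We determine the minimax rate at every fixed horizon $h\ge0$, up to logarithms, allowing singular innovations (Thms. 4.1 and 4.2). Its exponent in $n$ improves strictly with each step ahead until it reaches $1/2$. To our knowledge, this is the first separation between forecasting and imputation in a latent factor panel, and the first nearly parametric counterfactual forecast without low rank. Thm. 4.3 shows that the separation needs some structure in the reference series.

**Organization.** Sec. 2 gives the model, Sec. 3 the estimator and Sec. 4 the results. All proofs are in the Appendix.

**Notation.** We write $[M]=\{1,\dots,M\}$. The norm $\|\cdot\|$ is Euclidean or spectral, while $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the Frobenius, nuclear and entrywise $\ell_1$ norms. $V^+$ is a pseudoinverse and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change between lines and do not depend on $N,n,T$ or the slope $a$ below.

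## 2 Problem set-up

Fix a target unit $i$ and an arm $w$, and write $Y_t=Y_{i,t}(w)$ and $f=f_{i,w}$. We observe $Y_t$ on a set $\mathcal T\subset[T]$ of size $n$. This set is independent of the factors, the outcomes and the reference series, so we treat it as fixed. We also observe $N$ *reference series* $X_t=(X_{1,t},\dots,X_{N,t})^\top$ for $t\in[T]$. Typically these are the other units' outcomes under one arm, with missing entries set to zero (Sec. 4.3).

### 2.1 Modeling with nonlinear responses

**Assumption 1 (Gaussian VAR(1) factors).** The process $F_t$ in (1) is stationary, with i.i.d. $\eta_t\sim\mathcal N(0,\Sigma_\eta)$ and $\mathrm{Var}(F_t)=I_r$. The dimension $r$ is fixed and known. The matrix $A$ is fixed, unknown, and has spectral radius below one.

Unit variance is a choice of coordinates. The matrix $\Sigma_\eta=I-AA^\top$ may be singular.

**Assumption 2 (Conditional independence).** Given the factor path, all the variables $X_{j,t}$ and $Y_t$ are independent. Each series has a conditional law that depends only on the current $F_t$, in the same way for every $t$.

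### 2.2 Forecast estimand

For a fixed $h\ge0$, the estimand is
$$\theta_h=\mathbb E[f(F_{T+h})\mid F_t,\ t\le T].$$
For $f(x)=\Lambda_i^\top x$ this is $\Lambda_i^\top A^hF_T$, the estimand of FOCUS. The case $h=0$ is imputation. Define
$$V_h=\mathrm{Var}(F_{T+h}\mid F_T)=\sum_{k<h}A^k\Sigma_\eta (A^k)^\top=I-A^h(A^h)^\top,\qquad d_h=r-\operatorname{rank}V_h .$$

We have $\operatorname{range}V_{h+1}=\operatorname{range}\Sigma_\eta+A\operatorname{range}V_h$. These ranges are nested, and they stay constant once two consecutive ones agree. Since $V_h\to I$, the sequence $d_h$ decreases strictly from $d_0=r$ until it is zero. In particular $V_r\succ0$.

## 3 Forecast method

We call the estimator FORTA (*FORecasting with Tilted Analogues*). Let $\ell=\log(Nn)$ and $m=\lceil\ell^2\rceil$, and let $M$ be the largest power of two with $3M\le n/(m+h)-1$. Set
$$\tau=C_1\ell,\qquad \epsilon=a^{-1}\ell^3\,(N^{-1/2}+M^{-1/2}),$$
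where $a$ and $C_0$ are as in Assum. 3 below and $C_1=C_1(r,C_0)$ is sufficiently large.

For $k\in[M]$, put $q_k=\Phi^{-1}(k/(M+1))$ and $\kappa_k=\min\{k,M+1-k\}$. Let $\Pi$ be the convex hull of all permutations of $q$.

Starting from $[M]$, bisect an interval $I$ into halves $I^-,I^+$ whenever $|I|^2>\min_{k\in I}\kappa_k$. Call the final intervals *leaves*. Let $H$ be the matrix with orthonormal Haar rows $M^{-1/2}\mathbf 1$ and $|I|^{-1/2}(\mathbf 1_{I^-}-\mathbf 1_{I^+})$, one for each bisected $I$.

**INDEX**$(\mathbf X)$, for $\mathbf X\in\mathbb R^{N\times M}$. Start with $\tilde L=0$, repeat the following steps $\lceil\log_2\ell\rceil+1$ times, and return $\tilde L$.

1. Let $\mathcal H$ be the linear map that reorders each row of a matrix by the increasing order of the same row of $\tilde L$, breaking ties by position, and then applies $H$ to it.
2. Over pairs $(L,Z)$ with every row of $Z$ in $\Pi$ and $\|L-Z\|_F\le\tau\sqrt N$, maximize
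$$\langle \mathbf X,L\rangle-\langle\mathcal H\mathbf X,\mathcal H(L-Z)\rangle-\tau\|\mathcal H(L-Z)\|_1-\tau\sqrt{N+M}\,\|L\|_* . \tag{2}$$
3. Replace $\tilde L$ by a best rank-$r$ approximation of the maximizing $L$.

Problem (2) is a convex program, and sorting gives a separation oracle for $\Pi$. Solving it to additive error one suffices, so INDEX runs in polynomial time.

**FORTA**$(X,Y,\mathcal T)$:

1. **Selecting episodes.** Greedily choose $3M$ times $s\in\mathcal T\cap(h,T-m]$, at least $m+h$ apart. Each pair $(s-h,s)$ is an *episode*. Divide the episodes into three groups of $M$.

2. **Estimating the factors.** Take $M-1$ columns $X_{s-h}$ from group 1, and draw one uniform position in $[M]$. For $x\in\mathbb R^N$, insert $x$ at that position, run INDEX, and let $\mathcal D(x)$ be the output column there. Let $U$ and $\Sigma$ hold the top $r$ left singular vectors and singular values of $\mathbf D=(\mathcal D(X_{s-h}))_{s\in\text{group }2}$. Put
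$$J=\sqrt M\,\Sigma^{-1}U^\top,\qquad \hat F_t=J\mathcal D(X_t).$$

3. **Estimating the dynamics.** Put $\hat B=M^{-1}\sum_{s\in\text{group }2}\hat F_s\hat F_{s-h}^\top$ and $\hat V=I-\hat B\hat B^\top$. Let $\hat P$ project onto the eigenvectors of $\hat V$ with eigenvalue below $\sqrt\epsilon$, and let $\hat d$ be their number. Let $\hat Q$ invert $\hat V$ on the other eigenvectors and vanish on these.

4. **Forecasting.** Tile $\mathbb R^r$ by boxes aligned with the eigenvectors, with side $b=M^{-1/(2+\hat d)}$ in the directions of $\hat P$ and side one in the others. An episode of group 3 is an *analogue* if $\hat B\hat F_{s-h}$ and $\hat B\hat F_T$ share a box. With $u_s=\hat B(\hat F_T-\hat F_{s-h})$ and $\hat\xi_s=\hat F_s-\hat B\hat F_{s-h}$, set
$$\hat\omega_s=\min\Big\{\epsilon^{-1/2},\ \exp\big(u_s^\top\hat Q\hat\xi_s-\tfrac12u_s^\top\hat Qu_s\big)\Big\},\qquad \hat\theta_h=\frac{\sum_{\text{analogues}}\hat\omega_sY_s}{\sum_{\text{analogues}}\hat\omega_s}.$$
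Return zero if there is no analogue.

An analogue must closely match the present only in directions that innovations cannot move. In the other directions, the weight corrects the mismatch. Matching uses only the start of an episode, so errors in $\hat F$ cannot select on its innovation.

## 4 Main results

### 4.1 Forecast error bound

**Assumption 3 (Reference series).** We have $\mathbb E[X_{j,t}\mid F_t]=g_j(\lambda_j^\top F_t)$ for unknown unit vectors $\lambda_j$ and unknown functions $g_j$, where:

- each $g_j$ is $C_0$-Lipschitz and has slope at least $a\in(0,1]$ on $[-4\sqrt\ell,4\sqrt\ell]$;
- $\Lambda=[\lambda_1:\dots:\lambda_N]^\top$ satisfies $\Lambda^\top\Lambda/N\succeq I/C_0$;
- given $F_t$, the centered $X_{j,t}$ is sub-Gaussian with parameter $C_0(1+\|F_t\|)$.

**Assumption 4 (Target series).** We have $\mathbb E[Y_t\mid F_t]=f(F_t)$, $\mathbb EY_t^4\le C_0$, and
$$|f(x)-f(y)|\le C_0\big(\|x-y\|+\mathbb I[d_h=0]\big).$$

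When $d_h=0$, this allows bounded measurable functions with no continuity at all.

**Theorem 4.1 (Error bound for $\hat\theta_h$).** *Let Assum. 1 to 4 hold with $A,h,C_0$ fixed, while all other model components may vary. If $N,n\to\infty$ and $a^{-1}\ell^4(N^{-1/2}+n^{-1/2})\to0$, then*
$$|\hat\theta_h-\theta_h|=\mathcal O_{\mathbb P}\Big(a^{-1}\ell^4\big(N^{-1/2}+n^{-1/(2+d_h)}\big)\Big).$$

See App. A for the proof.

*Remark 4.1 (Other targets and links).* When $d_h=0$, replacing $Y_t$ by $\mathbb I[Y_t\le y]$ estimates the predictive distribution function at $y$ at the same rate. Subtracting the forecasts for two arms estimates a future treatment effect. Logistic reference links with fixed coefficients are covered at the cost $a^{-1}=e^{\mathcal O(\sqrt\ell)}=(Nn)^{o(1)}$.

### 4.2 Lower bounds

**Theorem 4.2 (Optimality at every horizon).** *Let Assum. 1 hold. Suppose $X_{j,t}-\lambda_j^\top F_t$ and $Y_t-f(F_t)$ are independent standard normal noises, with $A$ and the unit vectors $\lambda_j$ known. For every $N$, all large $n$ and every $\mathcal T$ of size $n$,*
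$$\inf_{\tilde\theta}\sup_f\ \mathbb P\Big(|\tilde\theta-\theta_h|\ge c\big(N^{-1/2}\,\mathbb I[A^h\ne0]+n^{-1/(2+d_h)}\big)\Big)\ge c,$$
*where $f$ ranges over $1$-Lipschitz functions with $|f(0)|\le1$. For $h=0$, the lower bound $cn^{-1/3}$ holds even over $f(x)=g(\lambda^\top x)$ with $\lambda$ a known unit vector and $g$ of slope in $[1/4,3/4]$.*

Thus Thm. 4.1 is sharp up to $\ell^4$ whenever $a$ is fixed and $A^h\neq0$. The next result shows that smoothness and closeness to a linear model cannot replace the index condition.

**Theorem 4.3 (No gain without index structure).** *Let Assum. 1 hold with $r\ge2$ and $A=\phi I$, $0<\phi<1$, and let $h\ge1$. Suppose $X_{j,t}=\lambda_j^\top\Psi(F_t)$ and $Y_t=\Psi_1(F_t)$ are observed without noise for all $t\in[T]$. Let $\Psi$ range over smooth maps whose Jacobian satisfies $\sup\|D\Psi-I\|\le1/2$. For every $N$ and all large $T$,*
$$\inf_{\tilde\theta}\sup_\Psi\ \mathbb P\big(|\tilde\theta-\theta_h|\ge cT^{-1/(2+r)}\big)\ge c .$$

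The proofs are in App. B and C.

### 4.3 Examples

**Unknown outcome scales.** Suppose every unit follows $Y_{j,t}=g_j(\lambda_j^\top F_t)+\varepsilon_{j,t}$ under the arm of interest. Let the slopes be bounded above and away from zero, the $g_j(0)$ bounded, and the noise i.i.d. sub-Gaussian. Let the observation indicators $W_{j,t}$ be independent of the factors and noise.

- If the $W_{j,t}$ are independent Bernoulli$(p_j)$ with $p_j\ge c$, take $X_{j,t}=W_{j,t}Y_{j,t}$ for $j\ne i$. Its link is $p_jg_j$, so the $p_j$ need not be known.
- Under staggered adoption, take the other units that are treated from the first period. The overlap condition of Deb et al. makes them a fixed fraction of the panel.

**Corollary 4.1 (Forecasting versus imputation).** *In either design, let the reference loadings satisfy Assum. 3, and let $\Sigma_\eta\succ0$ and $N\asymp n\asymp T$. For every fixed $h\ge1$, FORTA has error $\mathcal O_{\mathbb P}(T^{-1/2}\log^4T)$. For $h=0$, every estimator has worst-case error at least of order $T^{-1/3}$.*

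This follows from Thms. 4.1 and 4.2. FOCUS itself can be inconsistent here. Take $r=1$, $A\ne0$ and a complete noiseless panel $Y_{j,t}=c_jg(F_t)$, where $g$ is increasing with a kink. The rank-one FOCUS forecast is asymptotically a constant multiple of $g(F_T)$, whereas $\theta_h$ is a smooth nonconstant function of $F_T$.

**Lagged responses.** Let outcomes depend on the last $r$ values of a scalar stationary Gaussian AR($r$) process. Then $d_h=\max\{r-h,0\}$. For $r=3$, the optimal rates in $n$ at horizons $0,1,2,3$ are $n^{-1/5}$, $n^{-1/4}$, $n^{-1/3}$ and $n^{-1/2}$, up to logarithms.

## 5 Discussion

Innovations make realized outcomes less predictable, but they make conditional means easier to estimate. Each direction that they reach removes one dimension from the nonparametric problem.

We require Gaussian factors and reference series with time-invariant conditional laws. The main theorems of Deb et al. are stated without these conditions, so our model does not contain theirs. We also do not provide a limit distribution. Removing the logarithms and allowing an unknown innovation law remain open.

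# Appendix

## A Proof of Thm. 4.1: Error bound for $\hat\theta_h$

Write $B=A^h$, $V=V_h$ and $d=d_h$, and let $P$ project onto $\ker V$. Since $M\asymp n/\ell^2$, we have $\epsilon\to0$, and it suffices to prove the bound $\mathcal O_{\mathbb P}(\epsilon+M^{-1/(2+d)})$.

**Independent episodes.** The mutual information between $F_t$ and $F_{t+k}$ is $-\frac12\log\det V_k$. For $k\ge m$, Pinsker's inequality therefore bounds the expected total variation between the conditional law of $F_{t+k}$ and $\mathcal N(0,I)$ by $C\|A^m\|$.

By the Markov property and Assum. 2, the joint law of the episodes and $(F_T,X_T)$ is within $CM\|A^m\|\to0$ of the product of its marginals. We work under this product law.

**Factors and dynamics.** Take $t=T$, or a time in group 2 or 3. The matrix used to compute $\mathcal D(X_t)$ has i.i.d. columns, whose joint law does not depend on the uniform insertion position. Lem. A.1 below gives
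$$\mathbb E\|\mathcal D(X_t)-\Lambda F_t\|^2\le CN\epsilon^2. \tag{3}$$

Let $\mathbf F\in\mathbb R^{r\times M}$ hold the starting factors of group 2. Then
$$\|\mathbf D-\Lambda\mathbf F\|_F=\mathcal O_{\mathbb P}(\epsilon\sqrt{NM}),\qquad \mathbf F\mathbf F^\top/M=I+\mathcal O_{\mathbb P}(M^{-1/2}).$$
Weyl's inequality gives $\|J\|=\mathcal O_{\mathbb P}(N^{-1/2})$. Since $J\mathbf D/\sqrt M$ has orthonormal rows, all singular values of $J\Lambda$ are $1+\mathcal O_{\mathbb P}(\epsilon)$. Its orthogonal polar factor $O$ thus satisfies $\|J\Lambda-O\|=\mathcal O_{\mathbb P}(\epsilon)$, and
$$\|\hat F_t-OF_t\|\le\|J\|\,\|\mathcal D(X_t)-\Lambda F_t\|+\|J\Lambda-O\|\,\|F_t\|.$$
Together with (3) and Cauchy–Schwarz, this gives $\hat B=OBO^\top+\mathcal O_{\mathbb P}(\epsilon)$.

Now condition on groups 1 and 2 and the insertion position, and rotate the factor coordinates so that $O=I$. Outside an event whose probability can be made arbitrarily small by enlarging $C$,
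$$\|\hat B-B\|\le C\epsilon,\qquad \mathbb E\|\hat F_t-F_t\|^2\le C\epsilon^2$$
for $t=T$ and the times in group 3. Since $V$ is fixed up to rotation, eventually $\hat d=d$ and $\|\hat P-P\|+\|\hat Q-V^+\|\le C\epsilon$.

**Averages within a box.** Given $(F_T,X_T)$, let $p$ be the probability that an episode is an analogue, and let $\overline{\mathbb E}$ denote expectation conditional on being one. The vectors $\hat B\hat F_T$ and $\hat B\hat F_{s-h}$ are i.i.d. Hence every nonnegative function $\Gamma$ of a single episode satisfies
$$\mathbb E[\overline{\mathbb E}\,\Gamma]=\mathbb E\Gamma,\quad\text{and so}\quad\overline{\mathbb E}\,\Gamma=\mathcal O_{\mathbb P}(\mathbb E\Gamma). \tag{4}$$

At most $CK^rb^{-d}$ boxes meet the ball of radius $K\ge1$. Therefore $\mathbb P(p\le\alpha b^d)\le C/K^2+CK^r\alpha$ for every $\alpha>0$. This gives $1/(Mp)=\mathcal O_{\mathbb P}(1/(Mb^d))=\mathcal O_{\mathbb P}(b^2)$.

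**Ideal weights.** Drop the episode index and define
$$\xi=F_s-BF_{s-h},\qquad \omega=\exp\big(u^\top V^+\xi-\tfrac12u^\top V^+u\big),$$
$$\Delta=\|\hat B\hat F_{s-h}-BF_{s-h}\|+\|\hat F_s-F_s\|+\epsilon(1+\|\xi\|).$$
Then $\mathbb E\Delta^2\le C\epsilon^2$. Also $\Delta_T:=\|\hat B\hat F_T-BF_T\|=\mathcal O_{\mathbb P}(\epsilon)$. An analogue satisfies
$$\|u\|\le\sqrt r,\qquad \|Pu\|\le C(b+\epsilon),\qquad \omega\le\bar\omega:=e^{C\|\xi\|}.$$

Let $\varphi(z)=\mathbb Ef(z+\xi)$, so that $\theta_h=\varphi(BF_T)$. This function is $C$-Lipschitz. For $d\ge1$ it inherits the property from $f$. For $d=0$ it follows from $\nabla\varphi(z)=\mathbb E[(f(z+\xi)-f(z))V^{-1}\xi]$.

The innovation $\xi\sim\mathcal N(0,V)$ is independent of $(F_{s-h},X_{s-h},F_T,X_T)$. Given these variables, $\omega$ has mean one, and weighting by it shifts the mean of $\xi$ to $(I-P)u$. By Assum. 2, the conditional mean of $\omega Y_s$ is therefore $\varphi(BF_{s-h}+(I-P)u)$. For an analogue, this differs from $\theta_h$ by at most $C(b+\Delta+\Delta_T)$.

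By (4), both $\overline{\mathbb E}\,\bar\omega^2$ and $\overline{\mathbb E}\,\bar\omega^2Y_s^2$ are $\mathcal O_{\mathbb P}(1)$. Also $\theta_h=\mathcal O_{\mathbb P}(1)$. Chebyshev's inequality, applied given $(F_T,X_T)$, yields
$$\frac1{Mp}\sum_{\text{analogues}}\omega_s=1+\mathcal O_{\mathbb P}(b),\qquad \frac1{Mp}\sum_{\text{analogues}}\omega_s(Y_s-\theta_h)=\mathcal O_{\mathbb P}(b+\epsilon). \tag{5}$$

**Estimated weights.** For an analogue, the exponents in $\hat\omega$ and $\omega$ differ by at most $C\Delta$. Moreover $(\omega-\epsilon^{-1/2})_+\le\epsilon\bar\omega^3$. Treating $\Delta\le1$ and $\Delta>1$ separately gives
$$(1+|Y_s|)\,|\hat\omega-\omega|\le\Gamma:=(1+|Y_s|)\big(C\bar\omega\Delta+\epsilon\bar\omega^3+\epsilon^{-1/2}\mathbb I[\Delta>1]\big).$$
Since $\mathbb EY_s^4\le C_0$ and $\mathbb P(\Delta>1)\le C\epsilon^2$, Hölder's inequality gives $\mathbb E\Gamma\le C\epsilon$. By (4), replacing $\omega$ by $\hat\omega$ changes each expression in (5) by $\mathcal O_{\mathbb P}(\epsilon)$. Taking their ratio proves the theorem. $\square$

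It remains to justify (3). In the following lemmata, $(F_t,X_t)_{t\in[M]}$ are i.i.d. with the one-period law of the model. Write
$$\Theta=(\lambda_j^\top F_t)_{j,t},\qquad G=(g_j(\Theta_{j,t}))_{j,t},\qquad E=\mathbf X-G.$$
The *normal scores* of a matrix replace the $k$th smallest entry of each row by $q_k$. Let $Z^*$ and $\tilde Z$ be the normal scores of $\Theta$ and $\tilde L$. Put $D^*=\Theta-Z^*$ and $R=\ell^3\sqrt{N+M}$.

**Lemma A.1 (Error bound for INDEX).** *We have $\mathbb E\|\mathrm{INDEX}(\mathbf X)-\Theta\|_F^2\le CR^2/a^2$.*

**Lemma A.2 (Regularity of normal scores).** *With probability at least $1-Ce^{-4\ell}$, we have $\max|\Theta_{j,t}|\le4\sqrt\ell$ and $\|D^*\|_F\le\tau\sqrt N$, and for every $\tilde L$,*
$$\tau\|\mathcal HD^*\|_1\le C\big(R^2+R\|\tilde Z-Z^*\|_F\big).$$

**Lemma A.3 (Uniform noise bound).** *With probability at least $1-Ce^{-4\ell}$, we have $\|E\|\le\tau\sqrt{N+M}$, and for every $\tilde L$ of rank at most $r$,*
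$$\mathcal HE=E'+E''\quad\text{with}\quad\max|E'_{j,k}|\le\tau,\quad\|E''\|_F\le\tau\sqrt{N+M}.$$

### A.1 Proof of Lem. A.1: Error bound for INDEX

Work on the events of Lem. A.2 and A.3. Consider one round, with solution $(L,Z)$, and put
$$D=L-Z,\qquad x=\|Z-Z^*\|_F,\qquad y=\|\tilde Z-Z^*\|_F,\qquad \mu=\tau\sqrt{N+M}.$$
The orthogonal projection $S=\mathcal H^*\mathcal H$ averages each reordered row over the leaves. The first two terms of (2) equal
$$\langle G,Z\rangle+\langle(I-S)G,D\rangle+\langle E,L\rangle-\langle\mathcal HE,\mathcal HD\rangle .$$
Since $(\Theta,Z^*)$ is feasible, we get $\langle G,Z^*-Z\rangle\le1+\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)}$, where
$$\begin{aligned}
\mathrm{(I)}&=\langle(I-S)G,D-D^*\rangle,\\
\mathrm{(II)}&=\langle E,L-\Theta\rangle+\mu(\|\Theta\|_*-\|L\|_*),\\
\mathrm{(III)}&=\langle\mathcal HE,\mathcal H(D^*-D)\rangle+\tau\|\mathcal HD^*\|_1-\tau\|\mathcal HD\|_1 .
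\end{aligned}$$
Note that $\|D\|_F$ and $\|D^*\|_F$ are at most $CR$.

*Left side.* Each row of $G-a\Theta$ is ordered like that of $Z^*$. The rearrangement inequality gives $\langle G-a\Theta,Z^*-Z\rangle\ge0$. Convexity gives $\|Z\|_F\le\|Z^*\|_F$, so $\langle Z^*,Z^*-Z\rangle\ge x^2/2$. Hence
$$\langle G,Z^*-Z\rangle\ge a\langle Z^*+D^*,Z^*-Z\rangle\ge ax^2/2-CRx .$$

*Term (I).* We have $(\Phi^{-1})'(v)\le C/\min\{v,1-v\}$. On a leaf $I$, the bound $|I|^2\le\min_I\kappa$ then shows that $q$ varies by at most $C\kappa_k^{-1/2}$, for any $k\in I$. Since $\sum_k\kappa_k^{-1}\le C\ell$, we get $\|\tilde Z-S\tilde Z\|_F^2\le CN\ell$.

Applying $g_j$ to row $j$ of $S\tilde Z$ produces a matrix in the range of $S$. Thus
$$\|(I-S)G\|_F\le C_0\|\Theta-S\tilde Z\|_F\le C(R+y),$$
and $\mathrm{(I)}\le CR(R+y)$.

*Term (II).* Write $L-\Theta=K_1+K_2$, where $K_2$ is its projection, on both sides, onto the complements of the singular spaces of $\Theta$. Then $\operatorname{rank}K_1\le2r$ and $\|L\|_*\ge\|\Theta\|_*+\|K_2\|_*-\|K_1\|_*$. Since $\|E\|\le\mu$,
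$$\mathrm{(II)}\le2\mu\|K_1\|_*\le2\mu\sqrt{2r}\,\|L-\Theta\|_F\le CR(x+R).$$

*Term (III).* Lem. A.3 and then Lem. A.2 give
$$\mathrm{(III)}\le2\tau\|\mathcal HD^*\|_1+\mu\|D-D^*\|_F\le CR(R+y).$$

Combining these bounds gives $ax^2\le CR(R+x+y)$. With $\chi=\max\{1,ay/R\}$, it follows that $x\le C(R/a)\sqrt\chi$.

The next iterate satisfies $\|\tilde L_{\rm new}-\Theta\|_F\le2\|L-\Theta\|_F\le C(R/a)\sqrt\chi$. The normal scores of a row are the permutation of $q$ nearest to it, so $y_{\rm new}\le2\|\tilde L_{\rm new}-Z^*\|_F$. Therefore
$$\chi_{\rm new}\le C\sqrt\chi .$$
Initially $\log\chi\le C\ell$. After $\lceil\log_2\ell\rceil$ rounds we have $\chi\le C$, and the last round has error at most $CR/a$.

Off the two events, feasibility still bounds the Frobenius norm of the output by $C\ell\sqrt{NM}$. By Cauchy–Schwarz, this case contributes at most $C\ell^2NMe^{-2\ell}\le CR^2$ to the expectation. $\square$

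### A.2 Proof of Lem. A.2: Regularity of normal scores

The bound on $\max|\Theta_{j,t}|$ is a Gaussian union bound. Let $z_1<\dots<z_M$ be one sorted row of $\Theta$, and define
$$\delta_k=z_k-q_k,\qquad v_k=k/(M+1),\qquad \zeta_k=\Phi(z_k)-v_k,\qquad\zeta_0=\zeta_{M+1}=0.$$
A difference of uniform order statistics $s$ ranks apart has the law of the $s$th one. The binomial Bernstein inequality and a union bound give, with the required probability, for all rows and all $k,k'$,
$$|\zeta_k-\zeta_{k'}|\le C\big(\sqrt{|k-k'|\ell}+\ell\big)/M. \tag{6}$$
For $\psi=\Phi^{-1}$ and $\bar v=\min\{v,1-v\}$, the Mills ratio bounds give
$$\frac1{(1+|\psi(v)|)\bar v}\le\psi'(v)\le\frac C{\bar v},\qquad|\psi''(v)|\le\frac C{\bar v^2}. \tag{7}$$

*Size.* Choose a large constant $C_2$. If $\kappa_k\ge C_2\ell$, then (6) gives $|\zeta_k|\le C\sqrt{\kappa_k\ell}/M\le\bar v_k/2$, and so $|\delta_k|\le C\sqrt{\ell/\kappa_k}$. Otherwise we use $|\delta_k|\le C\sqrt\ell$. It follows that $|\delta_k|\le C\ell\kappa_k^{-1/2}$ for all $k$ and $\|\delta\|\le C\ell$. This proves the bound on $\|D^*\|_F$.

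*Increments.* For $k\ne k'$ with $\kappa_k\le\kappa_{k'}$, we claim
$$|\delta_k-\delta_{k'}|\le C\ell^{3/2}\kappa_k^{-1/2}\min\{1,|k-k'|/\kappa_{k'}\}^{1/2}. \tag{8}$$
If $|k-k'|\ge\kappa_{k'}/2$, this follows from the size bound. Otherwise $\kappa_k\ge\kappa_{k'}/2$, and there are two cases. When $\kappa_k<C_2\ell$, the bound $|\delta_k-\delta_{k'}|\le C\sqrt\ell$ suffices. When $\kappa_k\ge C_2\ell$, write $\delta_k=\int_0^1\zeta_k\psi'(v_k+s\zeta_k)\,ds$. Then (6) and (7) give
$$|\delta_k-\delta_{k'}|\le\frac{CM}{\kappa_k}|\zeta_k-\zeta_{k'}|+\frac{CM^2}{\kappa_k^2}|\zeta_k|\,|v_k-v_{k'}|\le\frac{C\ell\sqrt{|k-k'|}}{\kappa_k}.$$
This proves (8).

Integrate the lower bound in (7) from $v_{k'}$ toward $v_k$, over $\min\{|k-k'|,\kappa_{k'}\}$ ranks. This shows $\min\{1,|k-k'|/\kappa_{k'}\}\le C\sqrt\ell\,|q_k-q_{k'}|$. Hence, for all $k,k'$,
$$|\delta_k-\delta_{k'}|\le C\ell^{7/4}|q_k-q_{k'}|^{1/2}\big(\kappa_k^{-1/2}+\kappa_{k'}^{-1/2}\big). \tag{9}$$

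*Haar coefficients in the true order.* Pair each $k\in I^-$ with $k+|I|/2$. By (8), the Haar coefficient of $\delta$ on $I$ is at most $C\ell^{3/2}\sum_{k\in I}\kappa_k^{-1}$ in absolute value. There are at most $C\ell$ levels, and the constant coefficient is bounded by $\|\delta\|$. Thus $\|H\delta\|_1\le C\ell^{7/2}$.

*Haar coefficients in the order of $\tilde L$.* The reordered row $j$ of $D^*$ is $\delta_\pi=(\delta_{\pi(k)})_k$ for a permutation $\pi$ with
$$\sum_k(q_{\pi(k)}-q_k)^2=y_j^2,\qquad y_j:=\|\tilde Z_j-Z_j^*\|.$$
A bisected interval $I\ni k$ satisfies $\kappa_k\le2|I|^2$. Summing over its dyadic sizes, column $k$ of $H$ has $\ell_1$ norm at most $C\kappa_k^{-1/4}$. By (9) and Hölder's inequality with exponents $4,2,4$,
$$\|H(\delta_\pi-\delta)\|_1\le C\ell^{7/4}\sum_k|q_{\pi(k)}-q_k|^{1/2}\big(\kappa_k^{-1/2}+\kappa_{\pi(k)}^{-1/2}\big)\kappa_k^{-1/4}\le C\ell^{5/2}y_j^{1/2}.$$
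Summing over rows, with $y=\|\tilde Z-Z^*\|_F$, gives
$$\tau\|\mathcal HD^*\|_1\le C\big(\ell^{9/2}N+\ell^{7/2}N^{3/4}y^{1/2}\big)\le C\big(R^2+R^{3/2}y^{1/2}\big)\le C(R^2+Ry).\qquad\square$$

### A.3 Proof of Lem. A.3: Uniform noise bound

Condition on factors with $\max_t\|F_t\|\le C\sqrt\ell$, which holds with probability at least $1-Ce^{-4\ell}$. The entries of $E$ are then independent, centered and sub-Gaussian with parameter $\sigma=C\sqrt\ell$. Such a matrix satisfies $\|E\|\le C\sigma(\sqrt N+\sqrt M+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Thm. 4.4.5). This gives the first claim.

By Warren's theorem (Warren, 1968; Alon, 1995), $s\ge v$ real polynomials of degree at most two in $v$ variables take at most $(Cs/v)^v$ sign patterns in $\{-,0,+\}^s$. For $s<v$ there are at most $3^v$. The row orders of a matrix of rank at most $r$ are determined by at most $NM^2$ such polynomials in $r(N+M)$ variables. Hence there are at most $e^{C(N+M)\ell}$ possible maps $\mathcal H$.

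For fixed $\mathcal H$ and a unit vector $z$, the variable $\langle\mathcal HE,z\rangle=\langle E,\mathcal H^*z\rangle$ is $\sigma$-sub-Gaussian. Take a union bound over the maps $\mathcal H$, over supports of size at most $N+M$, and over a $1/2$-net of at most $5^{N+M}$ unit vectors on each support. With the required probability, the $N+M$ entries of largest magnitude in every $\mathcal HE$ have Euclidean norm at most $\tau\sqrt{N+M}$.

Let $E''$ consist of these entries, or of all entries if there are fewer. Every remaining entry is at most $\tau$ in magnitude. $\square$

## B Proof of Thm. 4.2: Optimality at every horizon

We use the following testing bound (Tsybakov, 2009, Thm. 2.2 and its proof). If two equally likely hypotheses have Kullback–Leibler divergence at most $K$, every test errs with probability at least $e^{-K}/4$. It suffices to establish the two terms of the rate separately.

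**The term in $n$.** Reveal $F_1,\dots,F_T$. If $d=d_h$ is zero, compare the constant functions $f=\pm n^{-1/2}$.

Otherwise let $U\in\mathbb R^{r\times d}$ be an orthonormal basis of $\ker V_h$. Then $z:=U^\top F_{T+h}=U^\top A^hF_T$ almost surely, and $z\sim\mathcal N(0,I_d)$. Tile $\mathbb R^d$ by cubes $Q_k$ of side $b=n^{-1/(2+d)}$. With independent uniform signs $\sigma_k$, set
$$f(x)=\tfrac14\sum_k\sigma_k\operatorname{dist}(U^\top x,Q_k^c).$$
This function is $1/4$-Lipschitz. If $z\in Q_k$, then $\theta_h=\sigma_k\operatorname{dist}(z,Q_k^c)/4$. Its magnitude is at least $b/16$ with probability bounded away from zero.

Let $\nu$ count the times $t\in\mathcal T$ at which $U^\top F_t$ lies in the cube of $z$. For $t\le T-r$, we have $\mathrm{Var}(z\mid F_t)\succeq U^\top V_rU\succ0$, so $z$ has a bounded conditional density. Hence $\mathbb E\nu\le r+Cnb^d$ and $\mathbb E[\nu b^2]\le C$.

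With probability at least $c$, the factors therefore satisfy both $|\theta_h|\ge b/16$ and $\nu b^2\le C$. Fix such factors and reveal every sign except $\sigma_k$. The two remaining hypotheses have divergence at most $\nu b^2\le C$, and the testing bound applies.

For the last claim of the theorem, note that $V_0=0$. Repeat the argument with $U=\lambda$ and $d=1$, adding the known function $\lambda^\top x/2$ to $f$.

**The term in $N$.** Take $f(x)=v^\top x$ for a unit vector with $v^\top A^h\ne0$. Since $\theta_h=\sum_{k\ge0}v^\top A^{h+k}\eta_{T-k}$ has positive variance, some fixed $k$ has $v^\top A^{h+k}\Sigma_\eta^{1/2}\ne0$.

Reveal all innovations except $\eta_{T-k}=\Sigma_\eta^{1/2}\zeta$, where $\zeta\sim\mathcal N(0,I)$. At most $(k+1)(N+1)$ observations involve $\zeta$. Each is linear in $\zeta$, with coefficient norm at most one and unit noise variance. The posterior of $\zeta$ is thus Gaussian with covariance at least $I/(1+(k+1)(N+1))$. So the posterior of $\theta_h$ is Gaussian with variance at least $c/N$. $\square$

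## C Proof of Thm. 4.3: No gain without index structure

We localize the measure-preserving rotations that Hyvärinen and Pajunen (1999) use to show that nonlinear ICA is not identifiable. Let $\gamma=\mathcal N(0,I_r)$.

**Construction.** Choose a smooth radial function $\chi$ that equals one for $\|z\|\le1/4$ and zero for $\|z\|\ge1/3$. Rotating the first two coordinates of $z$ through the angle $\pm\alpha\chi(z)$ defines two mutually inverse, volume-preserving maps.

Divide $[1/4,3/4]^r$ into cubes of side $b\asymp T^{-1/(2+r)}$. In cube $k$, apply a centered and rescaled copy of the map with an independent uniform sign $\sigma_k$. Conjugate by the coordinatewise map $\Phi$ to obtain $\Psi_\sigma$.

The map $\Psi_\sigma$ preserves $\gamma$ and each cell $Q_k$ corresponding to a cube. It moves points by at most $Cb$. It also satisfies $\|D\Psi_\sigma-I\|\le C\alpha\le1/2$ for a small fixed $\alpha$.

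The data are functions of $G_t=\Psi_\sigma(F_t)$, and $G_T\sim\gamma$ is independent of $\sigma$. Condition on $G_T=u\in Q_k$, and compare sign vectors $\sigma,\sigma'$ that differ only at $k$.

**Divergence.** Let $K_j$ be the $j$-step transition density of $F$ with respect to $\gamma$. It is symmetric, its logarithm is quadratic, and
$$K_j(v,v')\le(1-\phi^2)^{-r/2}e^{\|v\|^2/2}. \tag{10}$$
The chain $G$ is reversible, with transition density $K_1(\Psi_\sigma^{-1}v,\Psi_\sigma^{-1}v')$. The log-ratio of these densities under $\sigma$ and $\sigma'$ vanishes unless $v$ or $v'$ is in $Q_k$. Its magnitude is always at most $Cb(1+\|v\|+\|v'\|)$.

For any two densities, $\mathrm{KL}(p\,\|\,p')\le\int\max\{p,p'\}\log^2(p/p')$. With (10), the one-step divergence from state $v$ is therefore at most
$$Cb^2\,\mathbb I[v\in Q_k]+Cb^{2+r}(1+\|v\|^2).$$
By (10) again, each earlier $G_t$ has density at most $C$ with respect to $\gamma$, given $G_T=u$. The chain rule, applied backward from $T$, bounds the total divergence by $Cb^2+CTb^{2+r}\le C$.

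**Separation.** Under $\sigma$,
$$\theta_h=\phi^h(\Psi_\sigma^{-1}u)_1+\int(\Psi_\sigma(y)-y)_1\,K_h(\Psi_\sigma^{-1}u,y)\,\gamma(dy).$$
Passing to $\sigma'$ changes the first factor of the integrand by at most $Cb$, and only on $Q_k$. It changes the second factor by at most $Cb$ in $L^1(\gamma)$. The integral therefore changes by $\mathcal O(b^{1+r}+b^2)$.

The first term changes by at least $cb$ whenever the rescaled position $z$ of $u$ in its cube has $\|z\|\le1/4$ and $|z_2|\ge1/8$. Such $u$ have $\gamma$-probability at least $c$. The testing bound of App. B completes the proof. $\square$
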